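# The Price of Adversarial Transitions in Average-Reward Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward learning in the model of Lim, Xu and Mannor, where an unknown set of $f$ state-action pairs is controlled by an adversary, within known uncertainty sets, and the other pairs are stochastic. Their regret bound for $S$ states, $A$ actions and $\tau$ steps is $\tilde O(SH\sqrt{A\tau})$, where $H$ is a bias span. Given a bound $H$ on the span of the optimal bias, our algorithm has regret $\tilde O(H^{3/4}\sqrt{SA\tau})$. Without knowing $f$, it also has regret
$$\tilde O\big(\sqrt{HSA\tau}+H^{3/4}\sqrt{f\tau}+H^2S^{5/2}A\big).$$
When $A\ge10$, $H$ lies between a constant multiple of $\ln^3S$ and $S^{1/5}$, and $\tau$ is large, we prove a lower bound that matches this for every $f$, up to logarithmic factors.

## 1 Introduction

A Markov model is often accurate for most of a system and unreliable in a few places. If these places are not known in advance, a learner has to find them while it acts. How much should this cost?

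Lim et al. [2013] posed the problem for Markov decision processes (MDPs) in which each state-action pair is either stochastic or adversarial. Their algorithm OLRM2 treats a pair optimistically until it fails a statistical check, and pessimistically afterwards. Their Theorem 2 bounds its regret against the minimax average reward by $\tilde O(SH\sqrt{A\tau})$. For purely stochastic MDPs, the optimal rate has since been shown to be $\sqrt{HSA\tau}$ [Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026]. We know of no published improvement for the mixed model.

We improve their Theorem 2 and determine how the regret depends on the number $f$ of adversarial pairs. For a known span bound $H$, with $A\ge10$, $C\ln^3S\le H\le S^{1/5}$ and $\tau\ge H^3S^4A$, the optimal regret is
$$\tilde\Theta\big(\sqrt{HSA\tau}+H^{3/4}\sqrt{f\tau}\big).$$
In this range, adversarial pairs leave the stochastic rate unchanged until they make up a fraction $H^{-1/2}$ of all pairs. Beyond that fraction every learner pays for them. The upper bounds hold for all $S,A,H,\tau$.

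The two uses of $H$ differ. In the bound of Lim et al., $H$ covers all the optimistic biases computed during the run, and it is not an input. Our $H$ concerns only the true problem, but it is an input. A variant without this input has the same bounds with a worst-case diameter in place of $H$.

Several neighbouring models have been studied. Wei et al. [2017] and Jafarnia-Jahromi et al. [2021] learn average-reward games with observed opponent actions. Cravic et al. [2023] allow hidden actions, at rates slower than $\sqrt\tau$. Appel and Kosoy [2025] and Liu et al. [2026] obtain square-root regret without known uncertainty sets, in episodic problems and with at least linear dependence on $S$. Latham and Moharrami [2026] learn robust average-reward policies from a fixed nominal kernel.

We keep the check-and-flag design of Lim et al. and borrow several other ideas:

- Updating only the current state is real-time dynamic programming [Barto et al., 1995]. Monotone iteration at a fixed gain is familiar from energy games [Brim et al., 2011].
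- Estimating differences of value vectors is variance reduction [Sidford et al., 2018; Jin et al., 2024].
- We use total-variance arguments [Azar et al., 2017], a monotone bonus [Zhang et al., 2021], and a count of the orders in which batches of data can arrive [Zhang et al., 2024].
- The adversary in our lower bound exploits old sampling noise, in the spirit of Hardt and Ullman [2014].

Section 2 gives the setting and Section 3 the algorithm. Sections 4 and 5 state the theorems and the key lemmas. The appendices contain the proofs.

## 2 Problem setting

There are $S$ states, $A$ actions and known rewards $r(s,a)\in[0,1]$. Each pair has a known nonempty closed set $\mathcal U(s,a)$ of next-state distributions. An unknown set $\mathcal F$ of $f$ pairs is *adversarial*. Whenever such a pair is executed, an adversary who knows the MDP and the history picks a distribution from $\mathcal U(s,a)$. Every other pair is *stochastic*, with a fixed unknown distribution $p_{s,a}\in\mathcal U(s,a)$.

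Write $pv$, $\mathrm{Var}_p(v)$ and $\mathrm{sd}_p(v)$ for the mean, variance and standard deviation of a vector $v$ under $p$. Let $\mathrm{low}_{s,a}(v)=\min_{p\in\mathcal U(s,a)}pv$. Let $\sigma_{s,a}(v)$ equal $\mathrm{low}_{s,a}(v)$ on $\mathcal F$ and $p_{s,a}v$ elsewhere. We assume that
$$g^*+h^*(s)=\max_a\{r(s,a)+\sigma_{s,a}(h^*)\}\tag{1}$$
has a solution with $\max h^*-\min h^*\le H$, where $H\ge1$. No unichain assumption is made.

The number $g^*\in[0,1]$ is the minimax gain. In expectation, a greedy policy for (1) earns at least $\tau g^*-H$, and an adversary who minimizes $ph^*$ holds every policy to $\tau g^*+H$. The regret is
$$\Delta(\tau)=\tau g^*-\sum_{t=1}^\tau r(s_t,a_t).$$

## 3 The algorithm

Fix a horizon $\tau\ge2$ and $\delta\in(0,1)$, and put $\iota=\ln(30HS^2A\tau^3/\delta)$. Note that $\iota\ge1+\log_2\tau$. The symbols $\tilde O$ and $\lesssim$ hide absolute constants and powers of $\iota$.

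The algorithm runs a sequence of *trials* (Figure 1). A trial tries to earn a fixed target $g$ per step. Its *shortfall* is the sum of $g-r(s_t,a_t)$ over its steps so far. Because the target is fixed, the bias estimate $h$ only decreases.

> **Input:** $g\le1$.
>
> 1. Discard all earlier data. Set $F\leftarrow\emptyset$ and $q(s,a)\leftarrow H$ for all pairs. At all times, $h(s)=\min\{H,\max_a[r(s,a)-g+q(s,a)]\}$.
> 2. At the current state $s$, set $v\leftarrow h$. For each $a$, replace $q(s,a)$ by the smaller of itself and
>    - $\mathrm{low}_{s,a}(v)$, if $(s,a)\in F$;
>    - $\max\{\mathrm{low}_{s,a}(v),\min\{Q_n,\hat Q(v)\}\}$ otherwise (Section 3.1).
> 3. If $h(s)<0$, stop and *reject* $g$.
> 4. Execute an action maximizing $r(s,a)+q(s,a)$ and observe the next state $y$. Append $(v,q(s,a),h(s),y)$ to the record of $(s,a)$.
> 5. If $(s,a)$ fails the check (Section 3.2), add it to $F$. Return to step 2.

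Figure 1: A trial with target $g$.

### 3.1 Computing the optimistic estimates

Fix a pair with record $(v_j,q_j,z_j,y_j)_{j\le n}$, and put $v_j=H\mathbf 1$ for $j\le0$.

**The fresh estimate $Q_n$** evaluates each vector only on samples drawn after that vector was formed. Block $(\ell,k)$ consists of the $w=2^\ell$ indices in $((k-1)w,kw]$. Let $\bar v_{\ell,k}$ be the average of $v_j$ over this block. For $k\ge1$, put
$$d_{\ell,k}=\bar v_{\ell+1,\lfloor k/2\rfloor-1}-\bar v_{\ell,k-1}.$$
This vector has entries in $[0,H]$ and is known before block $(\ell,k)$ begins.

For $\lambda\in\{2^{-i}H:0\le i\le\lceil\log_2\tau\rceil\}$, let $m_\lambda$ and $\hat V_\lambda$ be the empirical mean and variance of $\min\{d_{\ell,k}(y_j),\lambda\}$ over block $(\ell,k)$. Define
$$L_{\ell,k}=\max_\lambda\Big[m_\lambda-\sqrt{2\hat V_\lambda\iota/w}-3\lambda\iota/w\Big]_+,\qquad Q_n=H-\sum_{\ell:\,2^\ell\le n}L_{\ell,\lfloor n/2^\ell\rfloor}.$$

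**The replay estimate $\hat Q(v)$** reuses old samples. Batch $i\ge0$ consists of samples $2^i,\dots,2^{i+1}-1$. Let $\hat p$ and $w$ be the empirical distribution and the size of the latest complete batch. With $\eta=\min\{1/(2H),\sqrt{SA/(H\tau)}\}$, define
$$\hat Q(v)=\hat pv+\eta\,\mathrm{Var}_{\hat p}(v)+\frac{2\iota}{\eta w}.$$
Before the first sample, $\hat Q(v)=H$.

### 3.2 The stochasticity check

For $n\ge1$, put
$$E_n=\sum_{j\le n}\big(q_j-v_j(y_j)\big),\qquad W_n=H^2\iota+\sum_{j\le n}\big(v_j(y_j)-z_j\big)^2,\qquad \Gamma_n=\sqrt H\,(nW_n)^{1/4},$$
and let $E_0=0$. The pair fails the check if $E_n>600\,\iota^2\Gamma_n$. Note that $\Gamma_n$ is nondecreasing and at least $H$.

### 3.3 Searching for the gain

A generous adversary can let a target above $g^*$ survive, so ordinary bisection is unreliable. In Figure 2, the surplus earned in such trials pays for further searching.

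> 1. Set $R\leftarrow1$.
> 2. Set $\bar g\leftarrow1$ and $\epsilon\leftarrow1$.
> 3. Run a trial with target $\bar g-\epsilon$ until one of these events occurs, giving priority to the first:
>    - Its shortfall exceeds $R$. Double $R$ and return to step 2.
>    - It rejects. Set $\bar g\leftarrow\bar g-\epsilon$, double $\epsilon$, and repeat step 3.
>    - It *completes* $\lceil2R/\epsilon\rceil$ steps. Halve $\epsilon$ and repeat step 3.

Figure 2: The full algorithm.

## 4 Main results

**Theorem 1.** *In the setting of Section 2, run the algorithm with inputs $H,\tau,\delta$. Against any adversary, with probability at least $1-\delta$, every $t\le\tau$ satisfies*
$$\Delta(t)\le\tilde O\Big(\min\Big\{H^{3/4}\sqrt{SA\tau},\ \ \sqrt{HSA\tau}+H^{3/4}\sqrt{f\tau}+H^2S^{5/2}A\Big\}\Big).$$

Restarting with horizons $2^i$ and confidence parameters $\delta/(2i^2)$ gives the bound for all $\tau$ simultaneously. The first expression is smaller than $SH\sqrt{A\tau}$ by a factor $\sqrt S\,H^{1/4}$.

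Say that the *diameter* is at most $D\ge1$ if every state $x$ can be reached in expected time at most $D$ against any adversary. Precisely, we require a vector $\phi_x$ with entries in $[0,D]$ and $\phi_x(x)=0$, such that each $s\ne x$ has an action with $\phi_x(s)\ge1+p\phi_x$ for every distribution $p$ that this action can have.

**Corollary 1.** *If (1) has a solution and the diameter is at most $D$, then a variant that knows neither $H$ nor $D$ satisfies Theorem 1 with $D$ in place of $H$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $A\ge10$, $C\ln^3S\le H\le S^{1/5}$, $\tau\ge H^3SA$, $S\ge10$ and $0\le f\le SA$. For every learner there are an MDP as in Section 2, with at most $f$ adversarial pairs, and an adversary such that*
$$\mathbb E\,\Delta(\tau)\ge\frac{c}{\ln^{5/4}S}\Big(\sqrt{HSA\tau}+H^{3/4}\sqrt{f\tau}\Big).$$

For $\tau\ge H^3S^4A$, the additive term in Theorem 1 is dominated, and the two theorems match.

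## 5 Analysis

The exponent $3/4$ comes from an inequality for decreasing sequences.

**Lemma 1.** *Let $u_1\ge\dots\ge u_K$ have entries in $[0,H]$, let $p$ be a distribution, and put $V=\sum_i\mathrm{Var}_p(u_i)$. Then*
$$\sum_{i<K}\mathrm{sd}_p(u_i-u_{i+1})\le6\sqrt{(1+\ln K)H}\,(KV)^{1/4}.$$

The remaining lemmas hold in all trials on one event of probability at least $1-\delta$.

**Lemma 2.** *For a stochastic pair with distribution $p$,*
$$Q_n\ge pv_{n-1}\qquad\text{and}\qquad\sum_{j\le n}(Q_{j-1}-pv_j)\le570\,\iota^2\Gamma_n.$$
*No stochastic pair enters $F$. Every pair satisfies $E_n\le611\,\iota^2\Gamma_n$.*

**Lemma 3.** *A target $g\le g^*$ is never rejected.*

**Lemma 4.** *The shortfall of a trial with $g\in[-1,1]$ is always $\tilde O(H^{3/4}\sqrt{SA\tau})$.*

**Lemma 5.** *This shortfall is also $\tilde O(\sqrt{HSA\tau}+H^{3/4}\sqrt{f\tau}+H^2S^{5/2}A)$.*

The difficulty in Lemma 5 is that $h$ need not approach $h^*$, and the adversary can correlate it with old samples. We compare $h$ instead with the value of a problem that *ends* whenever an adversarial pair is executed. The adversary then acts through $f$ decreasing terminal payoffs, whose possible paths can be counted.

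## 6 Conclusion

In the range of Theorem 2, an adversarial pair costs as much to learn as $\sqrt H$ stochastic pairs, and a learner can achieve this without knowing how many there are. The optimal rate when $S$ is small compared with $H$ remains open. We have not optimized the additive term, and we have not treated the finite-horizon model.

## A Proofs of the upper bounds

### A.1 The good event

Condition on the history before a trial. We may draw the successive next states of each stochastic pair in advance, independently. Normalize $\max h^*=H$.

We use Theorem 1 of Audibert et al. [2009]. For $w$ i.i.d. variables in $[0,b]$, with probability at least $1-3e^{-\iota}$, the empirical mean is within $\sqrt{2\hat V\iota/w}+3b\iota/w$ of the true mean. Here $\hat V$ is the empirical variance, normalized by $w$.

**Martingales.** For any pair, let $p_j$ be the conditional law of $y_j$. Put $V_n=\sum_{j\le n}\mathrm{Var}_{p_j}(v_j)$ and $M_n=\sum_{j\le n}(p_jv_j-v_j(y_j))$. We require, for all $n$,
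$$V_n\le2W_n,\qquad |M_n|\le4\sqrt{\iota W_n}\le5\iota\Gamma_n.\tag{2}$$

A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $(v_j(y_j)-z_j)^2/H^2$, whose mean is at least $\mathrm{Var}_{p_j}(v_j)/H^2$. Ville's maximal inequality gives the first bound, except with probability $e^{-\iota}$.

For $0<\lambda\le1/H$, the processes $\exp(\pm\lambda M_n-\lambda^2V_n)$ are supermartingales. Hence $|M_n|\le\lambda V_n+\iota/\lambda$ for all $n$, except with probability $2e^{-\iota}$. Use the grid $\lambda=2^{-i}/H$, $0\le i\le\lceil\log_2\tau\rceil$, and choose a point within a factor two below $\sqrt{\iota/W_n}$. The last bound in (2) follows from $W_n\le2\iota nH^2$.

**Blocks.** For every block of a stochastic pair with law $p$, writing $d=d_{\ell,k}$, we require
$$0\le pd-L_{\ell,k}\le23\,\mathrm{sd}_p(d)\sqrt{\iota/w}+18(pd+H/\tau)\iota/w.\tag{3}$$

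Put $\mu=pd$ and $\varsigma=\mathrm{sd}_p(d)$. Given the past at the start of the block, its samples are i.i.d. The quoted inequality, applied for each $\lambda$, gives the left side of (3).

Truncation does not increase variance. Apply $\mathbb Ee^X\le e^{2\mathbb EX}$, valid for $X\in[0,1]$, to the squared centred samples divided by $\lambda^2$. This gives $\hat V_\lambda\le2\varsigma^2+\lambda^2\iota/w$, except with probability $e^{-\iota}$. The confidence radius is then at most $2\varsigma\sqrt{\iota/w}+4.5\lambda\iota/w$.

Choose the smallest grid point $\lambda\ge\min\{H,\mu+\varsigma\sqrt{w/\iota}\}$. It is at most $2\mu+2\varsigma\sqrt{w/\iota}+H/\tau$. Since $(x-a)_+\le x^2/(4a)$ for $a>0$, truncation lowers the mean by at most $\frac14\varsigma\sqrt{\iota/w}$. Adding twice the radius proves (3).

**Batches.** For every batch of a stochastic pair we require
$$\sum_x\big(\sqrt{\hat p(x)}-\sqrt{p(x)}\big)^2\le\varepsilon_w^2:=2S\iota/w.$$
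The left side is at most $\mathrm{KL}(\hat p\|p)$. By the method of types, the failure probability is at most $(w+1)^Se^{-2S\iota}\le e^{-\iota}$.

Expanding $\hat p=(\sqrt p+(\sqrt{\hat p}-\sqrt p))^2$ and using Cauchy–Schwarz gives, for all $u$ with entries in $[0,H]$,
$$|(\hat p-p)u|\le\min\{H\varepsilon_w,\ 2\varepsilon_w\mathrm{sd}_p(u)+H\varepsilon_w^2\},\qquad \mathrm{Var}_{\hat p}(u)\le2\mathrm{Var}_p(u)+2H^2\varepsilon_w^2.\tag{4}$$

We also require
$$\hat Q(u)\ge pu\tag{5}$$
for the fixed vector $u=(h^*)_+$ and, in Corollary 1, for the $S$ vectors $(H-\phi_x)_+$. This follows from the quoted inequality, because $\sqrt{2\hat V\iota/w}\le\eta\hat V+\iota/(2\eta w)$ and $H\le1/(2\eta)$.

Section A.6 adds at most $2\tau+1$ requirements, each failing with probability at most $e^{-\iota}$. Each pair has at most $2\tau$ blocks and $\tau$ batches, and each grid has at most $2\tau$ points. So a trial fails with probability at most $30S^2A\tau^2e^{-\iota}\le\delta/\tau$. Every trial executes at least one step, so the total failure probability is at most $\delta$.

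### A.2 Proof of Lemma 1

*Proof.* Assume $V>0$ and put $\rho=\sqrt{V/K}\le H/2$. Norms are taken in $L^2(p)$. Group the indices by the value of $\lfloor pu_i/\rho\rfloor$. This gives at most $3H/(2\rho)$ intervals.

On an interval $I$, put $c=\rho\lfloor pu_i/\rho\rfloor$ and $N_I=\sum_{i\in I}\|u_i-c\|^2$. Then $\sum_IN_I\le V+K\rho^2=2V$.

Number $I$ from 1 and let $a_i=(u_i-c)_+$. These vectors decrease, so $\sum_{i\ge j}(a_i-a_{i+1})^2\le a_j^2$ pointwise, where only differences within $I$ are included. Summing over $j$ gives $\sum_ii\|a_i-a_{i+1}\|^2\le\sum_j\|a_j\|^2$. By Cauchy–Schwarz,
$$\sum_i\|a_i-a_{i+1}\|\le\Big((1+\ln K)\sum_j\|a_j\|^2\Big)^{1/2}.$$

The same holds for $(c-u_i)_+$ in reverse order. So the differences inside $I$ contribute at most $\sqrt{2(1+\ln K)N_I}$.

A difference between two intervals contributes at most the sum of the standard deviations of its endpoints. This adds at most $2\sqrt{N_I}$ per interval. Finally, $\sum_I\sqrt{N_I}\le\sqrt{3HV/\rho}$ and $(2+\sqrt2)\sqrt3<6$. $\square$

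### A.3 Proof of Lemma 2

*Proof.* The vectors $d_{\ell,\lfloor n/2^\ell\rfloor}$, summed over $2^\ell\le n$, telescope to $H\mathbf1-v_{n-1}$. Thus $Q_n-pv_{n-1}$ is a sum of the nonnegative errors in (3), one for each level.

Fix a level $\ell$, and put $w=2^\ell$ and $K=\lfloor n/w\rfloor$. The vector $d_{\ell,k}$ is a combination, with coefficients in $[0,1]$, of the differences $\bar v_{\ell,i}-\bar v_{\ell,i+1}$ for $i=k-4,k-3,k-2$. Hence $\sum_{k\le K}pd_{\ell,k}\le3H$.

By convexity, the variances of $\bar v_{\ell,0},\dots,\bar v_{\ell,K-1}$ sum to at most $V_n/w$. Lemma 1 gives
$$\sum_{k\le K}\mathrm{sd}_p(d_{\ell,k})\le18\sqrt{\iota H/w}\,(nV_n)^{1/4}.$$

Each block is used in at most $w$ estimates. By (3), this level contributes at most $414\,\iota\sqrt H(nV_n)^{1/4}+72\,\iota H$. There are at most $\iota$ levels, and $\sum_jp(v_{j-2}-v_j)\le2H$. With $V_n\le2W_n$, the total is at most $570\iota^2\Gamma_n$.

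For an unflagged stochastic pair, $\mathrm{low}(v_j)\le pv_j\le Q_{j-1}$, so $q_j\le Q_{j-1}$. By (2), $E_n\le575\iota^2\Gamma_n$, and the check passes.

For any pair, the step that first fails the check adds at most $H$ to $E_n$. After that step, $q_j\le\mathrm{low}(v_j)\le p_jv_j$. The further increase is therefore at most $10\iota\Gamma_n$, by (2). $\square$

### A.4 Proof of Lemma 3

*Proof.* The map $\hat Q$ is nondecreasing on $[0,H]^S$, because its partial derivatives are $\hat p(x)(1+2\eta(v(x)-\hat pv))\ge0$.

We claim that $q(s,a)\ge\sigma_{s,a}(h^*)$ throughout. This holds initially. Whenever it holds, (1) and $g\le g^*$ give $h\ge h^*$. The next update therefore uses a vector $v\ge(h^*)_+$.

For an adversarial pair, the new estimate is at least $\mathrm{low}(v)\ge\sigma_{s,a}(h^*)$. A stochastic pair is unflagged, and both $Q_n$ and $\hat Q(v)$ are at least $ph^*$, by Lemma 2 and (5). This proves the claim. Since $h^*\ge0$, the trial cannot reject. $\square$

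### A.5 Proof of Lemma 4

*Proof.* The shortfall is at most $\tau$, so assume $\tau\ge H^{3/2}SA$. Consider the first $T$ executed steps of the trial. Index their records by time, and put $x_t=v_t(s_{t+1})$.

Let $W$ be the sum of the final values $W_n$ over the executed pairs. Let $Z$ be the sum of $\max_{n\ge0}E_n$ over these pairs. The choice of action gives
$$g-r(s_t,a_t)\le(q_t-x_t)+(x_t-z_t).\tag{6}$$

Since $h$ decreases within $[0,H]^S$,
$$x_t\ge z_{t+1},\qquad\sum_{t<T}(x_t-z_{t+1})\le2SH.\tag{7}$$
It follows that $\sum_t(x_t-z_t)\le3SH$, and similarly $\sum_t(x_t^2-z_t^2)\le3SH^2$. In particular,
$$\text{shortfall}\le Z+3SH.\tag{8}$$

By (6) and $g\ge-1$,
$$(x_t-z_t)^2=x_t^2-z_t^2+2z_t(z_t-x_t)\le x_t^2-z_t^2+4H+2z_t(q_t-x_t).$$
Along the executions of one pair, $z_t\in[0,H]$ is nonincreasing. Summation by parts therefore gives $\sum_tz_t(q_t-x_t)\le HZ$. Hence $W\lesssim H\tau+HZ$.

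Lemma 2 and Hölder's inequality give
$$Z\lesssim\sum_{s,a}\Gamma_{n(s,a)}\le\sqrt{HSA}\,(\tau W)^{1/4}=H^{3/4}\sqrt{SA\tau}\,\Big(\frac W{H\tau}\Big)^{1/4},$$
where $n(s,a)$ counts executions and the sum is over executed pairs. Thus $x=W/(H\tau)$ satisfies $x\lesssim1+x^{1/4}$. We conclude that
$$W\lesssim H\tau,\qquad Z\lesssim\sum_{s,a}\Gamma_{n(s,a)}\lesssim H^{3/4}\sqrt{SA\tau}.\tag{9}$$
Now apply (8). $\square$

### A.6 Proof of Lemma 5

*Proof.* Assume $\tau\ge8H^2S^2A$, since otherwise the claim is trivial. Keep the notation of Section A.5 and put $\Lambda=SA+f\sqrt H$.

Let $\sum'$ denote a sum over steps that execute a stochastic pair. In each term, $p$, $\hat p$ and $w$ refer to that pair at that step. Terms involving $\hat p$ or $1/w$ omit the first execution of each pair.

A batch of size $w$ is used for at most $2w$ executions, and a pair has at most $\iota$ batches. Hence
$$\sum\nolimits'1/w\lesssim SA,\qquad\sum\nolimits'\varepsilon_w^2\lesssim S^2A.\tag{10}$$

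Put $e_t=(q_t-pv_t)_+$. Bound the adversarial part of $Z$ by Lemma 2 and Hölder's inequality, and the stochastic part by (2). With (9), this gives
$$Z\lesssim H^{3/4}\sqrt{f\tau}+\sqrt{HSA\tau}+\sum\nolimits'e_t.\tag{11}$$
Lemma 2 and (9) also give the preliminary bound $\sum'e_t\lesssim H^{3/4}\sqrt{SA\tau}$. We now sharpen it.

**Step 1: a reference vector.** A *configuration* specifies a cap $c(s,a)\in[0,H]$ for every pair and a latest batch size for every stochastic pair. Give a stochastic pair the penalty $b=H\varepsilon_w$, or $b=H$ if it has no batch. For a vector $u$, put
$$\underline q_u(s,a)=\begin{cases}c(s,a),&(s,a)\in\mathcal F,\\ \min\{c(s,a),\,p_{s,a}u-b(s,a)\},&(s,a)\notin\mathcal F.\end{cases}$$

Let $(\Phi u)(s)$ be $\max_a[r(s,a)-g+\underline q_u(s,a)]$, clipped to $[0,H]$. The iterates $\Phi^k0$ increase to a fixed point, which we call the *reference* of the configuration. It is a deterministic function of the configuration. By induction on $k$, it is nondecreasing in the caps and 1-Lipschitz in them for the maximum norm.

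Define the configuration at step $t$, after the update and before the transition, as follows. An adversarial pair has its current $q$ as cap. A stochastic pair has as cap its value of $q$ when its latest batch was completed, or $H$ if there is none. Call the reference $u_t$.

We claim that $h\ge u_t$ at all times up to this one. It suffices to show by induction over the updates that $q\ge\underline q_{u_t}$. For an adversarial pair, $q$ is at least its cap. The same holds for a stochastic pair until its latest batch is completed. After that, Lemma 2 and (4) show that each new estimate is at least $pv-b\ge pu_t-b$. This proves the claim.

**Step 2: the gap to the reference.** Put $G_t=v_t-u_t\in[0,H]^S$ and $\gamma_t=z_t-u_t(s_t)\in[0,H]$.

If the executed pair is adversarial, its cap is $q_t$, so $\gamma_t=0$. If it is stochastic, its cap is at least $q_t$, so $\gamma_t\le pG_t+e_t+b_t$. In that case,
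$$\mathrm{Var}_p(G_t)\le p(G_t^2)-\gamma_t^2+2H(e_t+b_t).$$

By the maximal Azuma inequality, $\sum'[p(G_t^2)-G_t(s_{t+1})^2]\le H^2\sqrt{2\tau\iota}$, except with probability $e^{-\iota}$. Since $\gamma_t$ vanishes at adversarial steps,
$$\sum\nolimits'\big[G_t(s_{t+1})^2-\gamma_t^2\big]\le H^2+2H\sum_{t<T}\big(G_t(s_{t+1})-\gamma_{t+1}\big)_+.$$

The last difference equals $(x_t-z_{t+1})+(u_{t+1}-u_t)(s_{t+1})$. The reference can increase only when a batch is completed, which happens at most $SA\iota$ times. By (7), the right side is $\lesssim H^2SA$.

By (10), $\sum'b_t\lesssim HS\sqrt{A\tau}$. Together with the preliminary bound on $\sum'e_t$, this gives
$$\sum\nolimits'\mathrm{Var}_p(G_t)\lesssim H^2S\sqrt{A\tau}\le H\tau.\tag{12}$$
Now (4), (10) and Cauchy–Schwarz yield
$$\sum\nolimits'|(\hat p-p)G_t|\lesssim HS^{3/2}A^{3/4}\tau^{1/4}+HS^2A\lesssim\sqrt{HSA\tau}+H^{3/2}S^{5/2}A.\tag{13}$$

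**Step 3: counting references.** For $0\le k\le\lceil\log_2\tau\rceil$, round the caps down to multiples of $\rho_k=2^{-k}\sqrt H$. Call the resulting reference $u_t^k$. Put $a_t^0=u_t^0$, and $a_t^k=u_t^k-u_t^{k-1}$ for $k\ge1$.

Then $\|u_t-u_t^k\|_\infty\le\rho_k$, and $\|a_t^k\|_\infty\le\rho_k$ for $k\ge1$. The configuration rounded at level $k$ determines $a_t^k$.

This rounded configuration undergoes at most $N_k=fH/\rho_k+SA\iota\le2^k\Lambda\iota$ single-pair edits. An edit is specified by the pair and its new rounded cap. For a stochastic pair, it also advances the batch. So there are at most $e^{\iota N_k}$ possible edit sequences.

Put $\lambda_k=2^{3k/2}\sqrt{\Lambda/(H\tau)}$, and note that $\lambda_0\le1/H$. Let $\psi_0(a)=\mathrm{Var}_p(a)$, and $\psi_k(a)=\rho_k^2$ for $k\ge1$.

Fix an edit sequence. It determines at most $N_k+1$ candidates $a$ for $a_t^k$. For every batch of every stochastic pair, define
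$$X=\max_a\ w\big[\lambda_k(\hat p-p)a-\lambda_k^2\psi_k(a)\big]_+.$$

The Bernstein moment bound for $k=0$, and Hoeffding's lemma for $k\ge1$, give $\mathbb Ee^X\le N_k+2$. The variables $X$ are independent, because they use disjoint sets of the samples drawn in advance. Markov's inequality and a union bound over edit sequences show that, except with probability $e^{-\iota}$, every sequence satisfies
$$\sum X\le SA\iota\ln(N_k+2)+\iota N_k+\iota\lesssim2^k\Lambda.$$

Apply this to the realized sequence. Each batch is used at most $2w$ times, so
$$\sum\nolimits'\big[(\hat p-p)a_t^k\big]_+\le\lambda_k\sum\nolimits'\psi_k(a_t^k)+\frac2{\lambda_k}\sum X\lesssim2^{-k/2}\sqrt{H\Lambda\tau}.$$
For $k=0$, we used $\sum'\mathrm{Var}_p(u_t^0)\lesssim H\tau$. This follows from (2), (9), (12) and $\rho_0^2=H$. The error left after the finest rounding totals at most $2\sqrt H$. Summing over $k$ gives
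$$\sum\nolimits'\big[(\hat p-p)u_t\big]_+\lesssim\sqrt{H\Lambda\tau}.\tag{14}$$

**Step 4: conclusion.** First executions contribute at most $SAH$ to $\sum'e_t$. At the other stochastic steps, $q_t\le\max\{pv_t,\hat Q(v_t)\}$, so
$$e_t\le\big[(\hat p-p)u_t\big]_++|(\hat p-p)G_t|+\eta\,\mathrm{Var}_{\hat p}(v_t)+\frac{2\iota}{\eta w}.$$

Here $\eta=\sqrt{SA/(H\tau)}\le 1/(2H)$. By (2), (4), (9) and (10), the last two terms sum to $\tilde O(\sqrt{HSA\tau}+HS^2A)$. Substitute this, (13) and (14) into (11), and apply (8). $\square$

### A.7 Proof of Theorem 1

*Proof.* Consider the trials run with one value of $R$, and put $x=\bar g-g^*$. By Lemma 3, a rejection requires $\epsilon<x$. Since $\epsilon$ is a power of two, we always have $0\le x\le1$ and $\epsilon\le1$. Thus all targets lie in $[-1,1]$, and there are no more rejected trials than completed ones.

A trial of length $T$ has regret equal to its shortfall plus $T(\epsilon-x)$. This gives the following bounds.

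| Trial | Regret at most |
|---|---|
| rejected | $R$ |
| completed, $x\ge2\epsilon$ | $-R$ |
| completed, $x<2\epsilon$ | $4R$ |
| interrupted (only the last trial) | $5R$ |

Between two completed trials with the same $\epsilon$, there is a rejection at $\epsilon/2$, which lowers $x$ by $\epsilon/2$. So each value of $\epsilon$ has at most four completed trials with $x<2\epsilon$. Completion requires $\epsilon\ge2/\tau$, which leaves at most $\iota$ values.

Charge each rejected trial to a different completed trial. The regret for this value of $R$ is then at most $(20\iota+5)R$. By Lemmas 4 and 5, $R$ never exceeds twice the smaller of their bounds. Summing over the doublings of $R$ proves the theorem. $\square$

### A.8 Proof of Corollary 1

*Proof.* Start with $H=1$. When $h(s)<0$, reject only if $\max h<H$. Otherwise, double $H$ and restart Figure 2.

Lemmas 2, 4 and 5 do not use the span assumption. For $g\le g^*$, the proof of Lemma 3 still gives $h\ge h^*$, and hence $\max h=H$. So all rejections are correct.

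Suppose that $H\ge D$ and $h(x)=H$. Then $h(x)=H$ throughout the trial so far. Since $r-g\ge-1$, the induction in Lemma 3 applies with $H-\phi_x$ in place of $h^*$. It gives $h\ge H-\phi_x\ge0$. Thus $H$ never exceeds $2D$. Sum the bound from Section A.7 over the values of $H$. $\square$

## B Proof of the lower bound

Symbols introduced in this appendix are local to it.

Theorem 5 of Jaksch et al. [2010] applies when $S,A\ge10$, $D\ge20\log_AS$ and $\tau\ge DSA$. It gives expected regret at least $0.015\sqrt{DSA\tau}$ on some stochastic MDP of diameter $D$. Their construction has known rewards, and its bias span is at most $D$. Taking $D=\lfloor H\rfloor$ and unrestricted uncertainty sets proves Theorem 2 for $f\le SA/\sqrt H$.

From now on, $f>SA/\sqrt H$. Put $\alpha=10^{-3}$ and
$$d=\lceil3\log_2S\rceil+7,\quad L=\Big\lfloor\sqrt{\tfrac H{128d}}\Big\rfloor,\quad m=8L,\quad B=L^6,\quad N=A\Big\lfloor\tfrac f{8L^2A}\Big\rfloor,\quad\beta=\tfrac1{4L},$$
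$$K=\Big\lfloor\frac\tau{dL}\Big\rfloor,\quad n=\Big\lfloor\frac K{300m}\Big\rfloor,\quad n_0=\Big\lceil\frac n{\alpha LN}\Big\rceil,\quad\theta=\frac\alpha{\sqrt{n_0}},\quad\kappa=\frac\theta\beta.$$

For $C$ large, $L$ exceeds both $d$ and any prescribed constant. The hypotheses also give
$$N\ge\frac f{16L^2}\ge L^7,\qquad n\ge\max\Big\{m,\frac\tau{5000dL^2}\Big\},\qquad n_0\le\frac{2n}{\alpha LN},\qquad m\kappa\le\frac1{32}.\tag{15}$$

### B.1 The MDP

A *selector* lets the learner choose one of $k$ designated pairs. It is a balanced binary tree of known deterministic transitions, with $\lceil k/A\rceil$ leaves whose actions are those pairs.

There are $L$ *groups*, each with $2L$ *units*. For $G,l\in\{1,\dots,L\}$, put $c(G,l)=G-2l$. The MDP has four parts.

- **Backbone.** State $b_c$, for $-m\le c\le m$, has *height* $c$ and reward $\frac12+\frac c{2m}$. Its actions are identical and adversarial. With probability $m^{-2}$ the process *restarts* at $b_0$. Otherwise the adversary either *idles* or chooses a gate $(G,l)$ with $c(G,l)=c$. Idling leads to $b_{c\pm1}$ with equal probabilities, or stays put if $|c|=m$.
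- **Gates.** Gate $(G,l)$ is a selector of $2L$ *doors*. The uncertainty set of door $i$ allows any distribution on $b_{c(G,l)-1}$ and the root of unit $i$ of group $G$.
- **Units.** A unit is a selector of $N$ *arms*. The uncertainty set of an arm allows any distribution on the unit's own exits $x_{u,\pm}$, $1\le u\le B$.
- **Exits.** An exit is a selector of *claims* $y\in\{-m,\dots,m\}$. The uncertainty set of a claim allows any distribution on the backbone.

Rewards off the backbone are $1/2$. Spare states and actions lead to $b_{-m}$. The initial state is $b_0$.

The arms use at most $S/2$ states and $f/2$ designated pairs. The other parts use $O(L^9)$ states. Since $S\ge H^5$ and $f\ge H^{9/2}A$, the construction fits within $S$ states and $f$ adversarial pairs.

Successive backbone visits are at most $d$ steps apart. Under any play, $b_0$ is therefore reached in expected time at most $d(m^2+1)\le H$. Let $V_\gamma$ be the discounted minimax value, and put $g_\gamma=(1-\gamma)V_\gamma(b_0)\in[0,1]$. Stopping at $b_0$ gives
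$$V_\gamma(s)-V_\gamma(b_0)\in[-g_\gamma H,\ (1-g_\gamma)H].$$
A limit point as $\gamma\to1$ solves (1) with span at most $H$.

Let $c_k$ be the height at the $k$th backbone visit. Put $\chi_k=c_{k+1}-c_k$ if there is no restart, and $\chi_k=0$ otherwise. A restart changes the height by $-c_k$ and has probability $m^{-2}$. Summing over the visits made by time $\tau$ gives
$$\Big|\mathbb E\sum_{t\le\tau}\big(r(s_t,a_t)-\tfrac12\big)-\frac m2\,\mathbb E\sum_k\chi_k\Big|\le\frac{m^2}2.\tag{16}$$

### B.2 The random instance and the adversary

For $\mu\in[-1,1]^B$, let $P_\mu(x_{u,\pm})=(1\pm\kappa\mu_u)/(2B)$.

In each group $G$, choose distinct units $i_1,\dots,i_L$ uniformly at random. In unit $i_l$, choose a uniform arm, the *key* of $(G,l)$, and independent uniform vectors $\zeta,\xi^*\in\{\pm1\}^B$. The following pairs are stochastic:

- Door $i_l$ of gate $(G,l)$ leads to its unit.
- The key has law $P_\zeta$.
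- At exit $x_{u,\pm}$ of this unit, each claim $y\le c(G,l)\pm\xi_u^*$ leads to $b_y$.

All other doors, arms and claims are adversarial.

The adversary plays $L$ *rounds* of $K$ backbone visits each, and idles afterwards. The rounds end by time $\tau$. In round $l$, at height $c(G,l)$, it chooses gate $(G,l)$ until that gate has been entered $n$ times. Otherwise it idles. We call the passage from a gate back to the backbone an *excursion*.

At the start of round $l$, each unit whose key round has not passed receives a *shape* $\xi^l\in\{\pm1\}^B$. A unit without a key receives one in every round. During the round the adversary acts as follows.

- A door is *closed*, and leads to $b_{c(G,l)-1}$, if its unit holds a past key, or holds a future key that has been played $Ln_0$ times. Other doors lead to their units.
- Every arm that is not a key has law $P_{\bar\mu^l}$, where $\bar\mu^l=-\beta\sum_{l'\le l}\xi^{l'}$ is formed from the shapes of its unit.
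- Claim $y$ at $x_{u,\pm}$ leads to height $\min\{y,\ c(G,l)\pm\xi_u^l\}$.

Because $c(G,l)$ falls by two in each round, the last rule agrees with the stochastic claims in every round before the key round.

A unit without a key receives a uniform shape. A unit in its key round receives $\xi^*$, so the stochastic claims are respected in that round too.

For a unit with a future key, let $\mu$ be the posterior mean of its $\zeta$, given the key positions and the *public history*. This history consists of the states, actions and shapes so far. Independently for each $u$, choose $\xi_u^l=e\in\{\pm1\}$ with probability
$$\frac12\Big(1-e\beta\,\frac{\zeta_u-\mu_u}{1-\mu_u^2}\Big)\quad\text{if }|\mu_u|\le\tfrac12,\qquad\frac12\quad\text{otherwise.}\tag{17}$$

The posterior of $\zeta$ remains a product measure. Bayes' rule gives three facts.

1. Given the public past, every shape is uniform.
2. Rule (17) changes $\mu_u$ by exactly $-\beta\xi_u^l$ when $|\mu_u|\le1/2$.
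3. A play of the key changes one coordinate of $\mu$, by at most $2\kappa$.

Thus the predicted law of a future key shifts with each round as the adversarial arms do, although its true law is fixed.

Let $\omega$ be the largest absolute value among all $\langle\zeta,\xi^*\rangle/B$ and all $\langle\bar\mu^{l-1},\xi^l\rangle/B$. There are at most $3L^3$ of these variables. Each is sub-Gaussian with variance proxy $1/B$, by independence or by fact 1. Hence
$$\mathbb E\omega\le\sqrt{2\ln(6L^3)}\,/L^3.\tag{18}$$

Consider the policy that takes the stochastic door, the key, and the highest stochastic claim. Against any adversary, each $\chi_k$ has conditional mean at least $-\kappa\max|\langle\zeta,\xi^*\rangle|/B$. Letting the horizon grow in (16) gives
$$g^*\ge\tfrac12-\tfrac m2\kappa\omega.\tag{19}$$

### B.3 Two lemmas

**Lemma 6.** *The expected number of plays of the key of $(G,l)$ during round $l$ is at most $n_0+4\alpha n$.*

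*Proof.* Condition on the positions of all the other keys. This key is then uniform among at least $LN$ arms. Define a comparison process, through round $l$, in which its unit has no key. The law of that process does not depend on the position of the key.

Call an arm *heavy* if it is played $Ln_0$ times before round $l$, or $n_0$ times during round $l$. Group $G$ has at most $2n/n_0$ heavy arms. In the comparison process, a uniform position is therefore heavy with probability at most $2\alpha$.

Now fix the position. Stop when that arm becomes heavy or round $l$ ends. By fact 1, the two laws of the stopped public history differ only at plays of this arm. There are at most $n'=2Ln_0$ such plays.

Let $\nu$ be the sum of the changes in $\mu$ caused by these plays, and let $\nu_u^*$ be the largest value of $|\nu_u|$ up to the stopping time. Under the true law, $\nu$ is a martingale. Fact 3 and Doob's inequality give $\mathbb E\sum_u(\nu_u^*)^2\le16\kappa^2n'$.

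Let $\bar\mu$ be the current parameter of the other arms in the unit, so $|\bar\mu_u|\le1/4$. If $\nu_u^*\le1/4$, fact 2 gives $\mu_u=\bar\mu_u+\nu_u$ before round $l$, and $\mu_u=\bar\mu_u+\nu_u+\beta\xi_u^*$ during it. If $\nu_u^*>1/4$, then $|\mu_u-\bar\mu_u|\le5/4\le5\nu_u^*$. In both cases,
$$(\mu_u-\bar\mu_u)^2\le50(\nu_u^*)^2+2\beta^2\,\mathbf 1\{\text{round }l\}.$$

Each play has $\mathrm{KL}(P_\mu\|P_{\bar\mu})\le2\kappa^2\|\mu-\bar\mu\|_2^2/B$. By the chain rule, the divergence between the stopped laws is at most
$$4\theta^2n_0+\frac{1600(\kappa^2n')^2}{B}=4\alpha^2+1600\cdot32^2\alpha^4\le6\alpha^2.$$
By Pinsker's inequality, the key is heavy with probability at most $4\alpha$ under the true law. It is played at most $n$ times in the round in any case. $\square$

If an excursion plays an arm and reaches $x_{u,\pm}$, define its *offer* to be $\pm\xi_u^l$. Otherwise its offer is zero. Its *waste* is the offer minus the height change. The waste is nonnegative, and is at least one if no arm is played. Let $J_l$ be the total waste in round $l$, and let $Y_{G,l}\le n$ count the entries into gate $(G,l)$.

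**Lemma 7.** $\mathbb EY_{G,l}\ge\frac34n-\frac19\mathbb EJ_l$.

*Proof.* Put $c_0=c(G,l)$ and $\varphi(c)=(m/2-|c-c_0|)_+^2$. This function is $m$-Lipschitz and at most $m^2/4$. Since $|c_0|\le m/4$, we have $\varphi(0)\ge m^2/16$.

Half its second difference equals $1-m$ at $c_0$. It equals $1$ when $0<|c-c_0|<m/2$, and is nonnegative elsewhere. Including restarts, the expected increase of $\varphi$ at an idle visit is therefore at least $\frac1{16}-m\mathbf 1\{c=c_0\}$.

An arm's offer is $\pm1$, with mean at most $\kappa$ in absolute value. Replacing an idle move by an excursion thus lowers the expected increase by at most $m\kappa\le1/32$, plus $m$ times the expected waste. This also covers excursions without an arm, whose waste is at least one.

Let $T$ count the visits of the round up to the $n$th entry into the gate, with $T=K$ if there is no such entry. In expectation, at most $2n$ of these visits are at $c_0$. Optional stopping gives
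$$\frac{m^2}4\ge\frac{\mathbb ET}{32}-2mn-m\,\mathbb EJ_l.$$
Since $n\ge m$ and $K\ge300mn$,
$$\Pr(Y_{G,l}<n)\le\frac{\mathbb ET}K\le\frac14+\frac{\mathbb EJ_l}{9n}.\qquad\square$$

### B.4 Proof of Theorem 2

*Proof.* Put $Y=\sum_{G,l}Y_{G,l}\le L^2n$ and $J=\sum_lJ_l$. Idle moves have mean zero. Given the instance and the past, the mean offer is at most

- $-\theta+\kappa\omega$ for an arm that is not a key;
- $\kappa\omega$ for a key in its own round;
- $\kappa$ for a future key.

Future keys are played at most $L^3n_0$ times in all. At most $J$ excursions play no arm. Lemma 6 therefore gives
$$\mathbb E\sum_k\chi_k\le-\theta\,\mathbb EY+\theta L^2(n_0+4\alpha n)+2\kappa L^3n_0+\kappa L^2n\,\mathbb E\omega-(1-\theta)\mathbb EJ.$$

By Lemma 7, $\mathbb EY\ge\frac34L^2n-\frac L9\mathbb EJ$. Since $\theta L\le1$ and $\theta\le1/2$, the total coefficient of $\mathbb EJ$ is negative. By (15) and (18), both $L^2n_0/n$ and $L^2\mathbb E\omega$ tend to zero as $L$ grows. Hence, for $C$ large,
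$$\mathbb E\sum_k\chi_k\le-\tfrac12\theta L^2n.$$

Combine this with (16) and (19), using $\tau\le5000L^3n$ and $\theta n\ge\alpha\sqrt n$:
$$\mathbb E\Delta(\tau)\ge\frac m2\Big(\frac12\theta L^2n-\tau\kappa\,\mathbb E\omega-m\Big)\ge\theta L^3n.$$

Finally, (15) gives absolute constants $c_1,c_2,c_3>0$ such that
$$\theta L^3n\ge c_1L^3\sqrt{LNn}\ge c_2L^{3/2}\sqrt{f\tau/d}\ge c_3\,\frac{H^{3/4}\sqrt{f\tau}}{d^{5/4}}.$$
This bound holds on average over the random instance, so it holds for some instance. Since $f>SA/\sqrt H$, we have $H^{3/4}\sqrt{f\tau}\ge\sqrt{HSA\tau}$, and the theorem follows. $\square$
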